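# How Much Does Learning-Rate Tuning Help the Last Iterate of Nonconvex SGD?

Claude

*Autonomous unpublished manuscript*

## Abstract

For smooth nonconvex objectives, most iterates in the tail of a run of stochastic gradient descent (SGD) are nearly stationary, but the last one need not be. In practice one fixes a schedule, tunes its base learning rate, and keeps the last iterate. We therefore study the density of $\epsilon$-stationary points across *learning rates*, with the iteration count $T$ held fixed.

For constant, cosine, inverse-square-root and similar schedules, even the best learning rate in hindsight guarantees a squared gradient norm of only $\Theta(1/\ln T)$. With a geometrically increasing schedule and smooth sample losses, a uniformly random learning rate gives $O(T^{-1/3})$, and $O(T^{-1/2})$ with exact gradients. Both rates are optimal up to constants over all schedules, even with tuning in hindsight. If the oracle is only assumed to be unbiased with bounded variance, the optimum is $(2+o(1))L\Delta/\ln T$, where $L$ is the smoothness constant and $\Delta$ is the initial gap.

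## 1 Introduction

Training a model usually means solving

$$\min_{x\in\mathbb R^d}\Big[F(x):=\frac1n\sum_{i=1}^n f_i(x)\Big],$$

where the $f_i$ are smooth and possibly nonconvex. Given a budget $T$, a *schedule* $a\in(0,1]^T$ with $\max_t a_t=1$, and a *learning rate* $\gamma$, SGD performs

$$x_{t+1}=x_t-\gamma a_t\,g(x_t,\xi_t),\qquad t=0,\dots,T-1.\tag{1}$$

The $\xi_t$ are i.i.d., and $g(x,\xi)$ is an unbiased estimate of $\nabla F(x)$, for example $\nabla f_\xi(x)$. Write $r_t(\gamma)=\mathbb E\|\nabla F(x_t)\|^2$, and call $x_t$ *$\epsilon$-stationary* if $r_t(\gamma)\le\epsilon$.

Dutta et al. (2023) fix $\gamma$ and study the density of $\epsilon$-stationary indices $t$ in the tail of the run. They offer its convergence to one as a reason why returning $x_T$ works. A density statement leaves room for $T$ itself to be exceptional, and for any prescribed stepsizes there is a problem on which it is (Drori & Shamir, 2020). However, the learning rate is normally chosen after the problem, and changing it shifts the times at which the run meets large gradients.

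This leads to two questions. *Is the last iterate $\epsilon$-stationary for most learning rates, or at least for one? How does the answer depend on the schedule?*

Our contributions are as follows.

- **The usual schedules give a logarithmic rate.** A random learning rate achieves $O(1/\ln T)$ (Theorem 1). Conversely, a single function forces $\Omega(1/\ln T)$ for every $\gamma\in(0,2/L]$ at once, even with exact gradients (Theorem 2). The lower bound applies to every nonincreasing schedule.
- **Geometric warm-up gives a polynomial rate.** With noise variance $\sigma^2$, a random learning rate achieves $O\big(L\Delta T^{-1/2}+(L\Delta\sigma)^{2/3}T^{-1/3}\big)$ (Theorem 3). The required budget falls from exponential in $1/\epsilon$ to $O(\epsilon^{-3})$.
- **No schedule does better.** Both terms are optimal up to an absolute constant, even if $\gamma$ is chosen with full knowledge of the problem (Theorem 4).
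- **Smoothness of the samples is essential.** For general bounded-variance oracles, the constant schedule is asymptotically optimal, and we determine the leading constant (Theorem 5).

## 2 Brief literature review

**Nonconvex convergence of SGD.** Ghadimi & Lan (2013) proved the $O(T^{-1/2})$ rate for a randomly selected iterate, and Khaled & Richtárik (2023) extended it to expected smoothness. Dutta et al. (2023) localized such guarantees to the tail and introduced the density viewpoint that prompted our question.

**The last iterate.** Bertsekas & Tsitsiklis (2000) proved that the gradients converge to zero, without a rate. The closest earlier lower bound is Theorem 1 of Drori & Shamir (2020), which rules out any dimension-free last-iterate guarantee for prescribed stepsizes. Its hard instance is chosen after the stepsizes, so it does not address tuning. We know of no earlier rates for the tuned quantity (2) below. For convex objectives, see Jain et al. (2019) and Kornowski & Shamir (2026).

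**Schedules and tuning.** Attia & Koren (2025) also separate the schedule from its base rate. They show that annealing makes convex SGD robust to a misspecified rate. Exponentially increasing stepsizes appear in Li & Arora (2020) for normalized networks, and in Umeda & Iiduka (2024) together with growing batches.

**Techniques.** Our upper bounds use the classical error estimate for Euler's method and the coupling of two runs through shared samples, as in Hardt et al. (2016). Our lower bounds use saddle points to delay descent, as in Du et al. (2017), and noise in fresh orthogonal directions, as in Drori & Shamir (2020). The trap in Lemma 2 is a discrete version of an entropic barrier (Zwanzig, 1992). Ziyin et al. (2021) give other examples in which noise obstructs SGD.

## 3 Assumptions

A *problem* is a triple $(F,g,x_0)$ in any finite dimension, with $g$ measurable.

**Assumption 1 (Smoothness and initial gap).** The gradient $\nabla F$ is $L$-Lipschitz, and $F(x_0)-\inf F\le\Delta$.

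**Assumption 2 (Bounded variance).** For all $x$, $\mathbb E g(x,\xi)=\nabla F(x)$ and $\mathbb E\|g(x,\xi)-\nabla F(x)\|^2\le\sigma^2$.

**Assumption 3 (Smooth samples).** For all $x,y$, $\mathbb E\|g(x,\xi)-g(y,\xi)\|^2\le L^2\|x-y\|^2$.

Assumption 3 holds for $g=\nabla f_\xi$ whenever every $\nabla f_i$ is $L$-Lipschitz. Throughout, $T\ge T_0$ for a sufficiently large absolute constant $T_0$. The letter $c$ denotes a positive absolute constant.

## 4 Analysis

The guarantee that perfect tuning provides for a schedule $a$ is

$$V_T(a):=\sup_{(F,g,x_0)}\ \inf_{0<\gamma\le 2/L} r_T(\gamma),\tag{2}$$

where the supremum is over problems satisfying Assumptions 1–3. Let $V_T^{\rm gen}(a)$ be the same quantity without Assumption 3.

Our lower bounds concern (2). Our upper bounds hold for the larger quantity

$$\bar r_T(\bar\gamma):=\frac1{\bar\gamma}\int_0^{\bar\gamma}r_T(\gamma)\,d\gamma,$$

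which describes one run with a uniformly random learning rate. By Markov's inequality, the set $\Gamma_\epsilon=\{\gamma\in(0,\bar\gamma]:r_T(\gamma)\le\epsilon\}$ has density

$$|\Gamma_\epsilon|/\bar\gamma\ \ge\ 1-\bar r_T(\bar\gamma)/\epsilon.\tag{3}$$

We outline the arguments here and give full proofs in Appendix A.

**Legend I: Most learning rates give a stationary last iterate.** With small steps, $x_T$ approximates gradient flow at time $\gamma\sum_t a_t$. A random $\gamma$ then stops the flow at a random time. Let $T_a=(\sum_t a_t)^2/\sum_t a_t^2$, which equals $T$ for the constant schedule.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let $0<N\le2\sqrt{T_a}$ and $\bar\gamma=N/(L\sum_ta_t)$. Then $\bar\gamma\le 2/L$ and*

$$\bar r_T(\bar\gamma)^{1/2}\le\sqrt{\frac{L\Delta}{N}}+e^N\Big(\frac{\sigma N}{\sqrt{T_a}}+\frac{\sqrt{L\Delta}\,N^2}{T_a}\Big).$$

*For fixed $L,\Delta,\sigma$ and $T_a\to\infty$, the choice $N=\frac12\ln T_a-2\ln\ln T_a$ gives $\bar r_T(\bar\gamma)\le(2+o(1))L\Delta/\ln T_a$.*

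**Myth I: Tuning gives the last iterate the classical rate.** The slow rate in Theorem 1 cannot be removed by a better analysis. The early iterates reveal $\gamma$. A suitable objective uses this information to place the run near a saddle, at a distance that makes it escape just before step $T$.

**Theorem 2.** *For every schedule $a$, there are $F$ and $x_0$ satisfying Assumption 1 such that, with exact gradients,*

$$\|\nabla F(x_T)\|^2\ge\frac{cL\Delta}{\ln(T/a_0)}\qquad\text{for every }\gamma\in(0,2/L].$$

A nonincreasing schedule has $a_0=1$. It therefore needs $T\ge\exp(cL\Delta/\epsilon)$ to guarantee even one good learning rate. Combining the two theorems gives the following.

**Corollary 1.** *Fix $L,\Delta,\sigma$ and $p\ge1$. If $T_a\ge T^{1/p}$ and $a_0\ge T^{-p}$, then $V_T(a)=\Theta(L\Delta/\ln T)$ as $T\to\infty$, with constants depending only on $p$.*

This includes constant, cosine and linearly decaying schedules, with or without linear warm-up. It also includes $a_t=(t+1)^{-\alpha}$ for $0<\alpha<1$.

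**Myth II: The shape of the schedule matters little.** By Theorem 2, a polynomial rate requires an extremely small first step. Geometric schedules have one, and they also have a useful symmetry. Multiplying $a_t=q^{T-1-t}$ by $q^k$ deletes the last $k$ steps and inserts $k$ tiny steps at the start. When the inserted steps are negligible, lowering the learning rate amounts to stopping early.

**Theorem 3.** *Suppose Assumptions 1–3 hold, and let $\ln T\le N\le\sqrt{T/8}$. Set*

$$a_t=\Big(1-\frac{4N}{T}\Big)^{T-1-t},\qquad\bar\gamma=\frac{4N^2}{LT}.$$

*Then*

$$\bar r_T(\bar\gamma)\le\frac{5L\Delta}{N}+\frac{17\sigma^2N^2}{T}.$$

Define

$$R_T:=\frac{L\Delta}{\sqrt T}+\frac{(L\Delta\sigma)^{2/3}}{T^{1/3}}.$$

Taking $N=\min\{\sqrt{T/8},(L\Delta T/\sigma^2)^{1/3}\}$ and applying (3) gives a density bound.

**Corollary 2.** *If $\sigma^2\le L\Delta T/\ln^3T$, this schedule satisfies $\bar r_T(\bar\gamma)\le63R_T$ and $|\Gamma_\epsilon|/\bar\gamma\ge1-63R_T/\epsilon$.*

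**Remark 1.** The rate $O(T^{-1/3})$ persists if the variance bound is replaced by the expected smoothness condition used by Dutta et al. (2023), namely $\mathbb E\|g(x,\xi)\|^2\le2A(F(x)-\inf F)+B\|\nabla F(x)\|^2+C$. See Appendix A.2.

**Legend II: No schedule improves on geometric warm-up.** Our main result matches Corollary 2.

**Theorem 4.** *If $\sigma^2\le L\Delta T/\ln^{10}T$, then every schedule satisfies $V_T(a)\ge cR_T$. Hence*

$$\inf_aV_T(a)=\Theta\Big(\frac{L\Delta}{\sqrt T}+\frac{(L\Delta\sigma)^{2/3}}{T^{1/3}}\Big)$$

*with absolute constants. The hard problems are finite sums in which each $f_i-F$ is linear.*

The proof rests on a counting argument. Two learning rates are hard for the objective to distinguish only if the partial sums of the schedule are nearly invariant under their ratio. To reach accuracy $1/N$, this invariance must extend over about $N$ dyadic scales. Each scale needs about $N$ steps without noise, and about $N^2$ steps with noise. This gives $T\gtrsim N^2$ and $T\gtrsim N^3$, respectively.

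**Remark 2.** A random stopping time attains $O(T^{-1/2})$ with noise and $O(T^{-1})$ without it. In the worst case, it is therefore polynomially better than a perfectly tuned last iterate under any schedule.

**Myth III: Only the moments of the noise matter.** The classical analysis needs smoothness of $F$ alone. Here, dropping Assumption 3 destroys every polynomial rate.

**Theorem 5.** *For fixed $L,\Delta,\sigma>0$, as $T\to\infty$,*

$$\inf_aV_T^{\rm gen}(a)=(2+o(1))\frac{L\Delta}{\ln T}.$$

*The constant schedule attains this asymptotic value.*

> **Open questions.** The hard problems depend on $T$ and on the schedule, and those of Theorem 4 have very large dimension. (i) What is the optimal rate in a fixed dimension? (ii) Can stepsizes above $2/L$ improve it?

## 5 Conclusion

The density of $\epsilon$-stationary points along a run has a counterpart across learning rates, and this counterpart concerns the iterate that is actually returned. The corresponding rate is logarithmic for the usual schedules. With smooth samples, geometric warm-up improves it to $T^{-1/3}$, or to $T^{-1/2}$ without noise. No schedule can do better with stepsizes at most $2/L$.

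## References

- A. Attia and T. Koren. Learning rate annealing improves tuning robustness in stochastic optimization. arXiv:2503.09411, 2025.
- D. Bertsekas and J. Tsitsiklis. Gradient convergence in gradient methods with errors. *SIAM J. Optim.*, 2000.
- Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.
- S. Du, C. Jin, J. Lee, M. Jordan, B. Póczos and A. Singh. Gradient descent can take exponential time to escape saddle points. *NeurIPS*, 2017.
- A. Dutta, E. H. Bergou, S. Boucherouite, N. Werge, M. Kandemir and X. Li. Demystifying the myths and legends of nonconvex convergence of SGD. arXiv:2310.12969, 2023.
- S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.
- M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.
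- P. Jain, D. Nagaraj and P. Netrapalli. Making the last iterate of SGD information theoretically optimal. *COLT*, 2019.
- A. Khaled and P. Richtárik. Better theory for SGD in the nonconvex world. *TMLR*, 2023.
- G. Kornowski and O. Shamir. Gradient descent's last iterate is often (slightly) suboptimal. arXiv:2604.13870, 2026.
- Z. Li and S. Arora. An exponential learning rate schedule for deep learning. *ICLR*, 2020.
- H. Umeda and H. Iiduka. Increasing both batch size and learning rate accelerates stochastic gradient descent. arXiv:2409.08770, 2024.
- L. Ziyin, B. Li, J. Simon and M. Ueda. SGD with a constant large learning rate can converge to local maxima. arXiv:2107.11774, 2021.
- R. Zwanzig. Diffusion past an entropy barrier. *J. Phys. Chem.*, 1992.

## Appendix A. Proofs

For a learning rate $\gamma$, put

$$\alpha_t=\gamma a_t,\qquad s_t=\sum_{j<t}\alpha_j,\qquad S=s_T,\qquad P_\gamma=\{s_0,\dots,s_T\},\qquad\Pi_t=\prod_{t<j<T}(1+\alpha_j).$$

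We write $S(\gamma)$, $s_t(\gamma)$ and so on when the dependence matters. For a random vector $Z$, let $\|Z\|_2=(\mathbb E\|Z\|^2)^{1/2}$. We use the standard bound $\|\nabla F\|^2\le2L(F-\inf F)$.

### A.1 Arbitrary schedules: proof of Theorem 1

Since $\sum a_t^2\ge1$, we have $\sum a_t\ge\sqrt{T_a}$, so $\bar\gamma\le2/L$.

Let $X'=-\nabla F(X)$ with $X(0)=x_0$. Then $\|X'\|\le\sqrt{2L\Delta}$ and $\int_0^\infty\|\nabla F(X(s))\|^2ds\le\Delta$. For $\gamma$ uniform on $(0,\bar\gamma]$, the time $S$ is uniform on $(0,N/L]$. Hence $\mathbb E\|\nabla F(X(S))\|^2\le L\Delta/N$.

Now fix $\gamma\le\bar\gamma$, and put $Q=\sum_t\alpha_t^2\le N^2/(L^2T_a)$. We have

$$\begin{aligned}x_t-X(s_t)={}&-\sum_{j<t}\alpha_j\big[\nabla F(x_j)-\nabla F(X(s_j))\big]-\sum_{j<t}\alpha_j\big[g(x_j,\xi_j)-\nabla F(x_j)\big]\\&+\sum_{j<t}\int_{s_j}^{s_{j+1}}\big[\nabla F(X(s))-\nabla F(X(s_j))\big]\,ds.\end{aligned}$$

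The second sum is a martingale. Therefore $d_t=\|x_t-X(s_t)\|_2$ satisfies

$$d_t\le L\sum_{j<t}\alpha_jd_j+\sigma\sqrt Q+L\sqrt{L\Delta}\,Q.$$

The discrete Grönwall inequality gives $d_T\le e^N(\sigma\sqrt Q+L\sqrt{L\Delta}\,Q)$. Since $\|\nabla F(x_T)-\nabla F(X(S))\|_2\le Ld_T$, Minkowski's inequality proves the bound. For the stated choice of $N$, its second term is $O(1/\ln T_a)=o(N^{-1/2})$. ∎

### A.2 Geometric warm-up: proof of Theorem 3

Put $\theta=4N/T\le1/2$ and $q=1-\theta$. A uniform $\gamma\in(0,\bar\gamma]$ can be written as $\gamma'q^k$, where $\gamma'$ is uniform on $(\bar\gamma,\bar\gamma/q]$ and, independently, $\mathbb P(k)=\theta q^{k-1}$ for $k\ge1$.

Condition on $\gamma'$, and note that $\gamma'\le2\bar\gamma\le1/L$. For all integers $j\le T-1$, let $\mu_j=\gamma'q^{T-1-j}$. Then $\gamma a_t=\mu_{t-k}$, and

$$\sum_{j\le T-1}\mu_j=\frac{\gamma'}\theta\le\frac{2N}L,\qquad b:=\sum_{j<0}\mu_j\le\frac{2N}Le^{-4N}.$$

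Take i.i.d. samples $(\xi_j)_{j\in\mathbb Z}$, independent of $k$, and let step $t$ of (1) use $\xi_{t-k}$. This does not change the law of the run. Define a reference run by $y_0=x_0$ and $y_{j+1}=y_j-\mu_jg(y_j,\xi_j)$ for $0\le j<T$.

**Coupling.** Fix $k$, and put $G=(2L\Delta+\sigma^2)^{1/2}$. The assumptions give

$$\|g(x_t,\xi_{t-k})\|_2\le G+L\|x_t-x_0\|_2.$$

The first $\min\{k,T\}$ steps therefore move the iterate by at most $(G/L)(e^{Lb}-1)\le2Gb$ in $\|\cdot\|_2$. Each later step shares its sample and its stepsize $\mu_j$ with the reference run. By Assumption 3, it multiplies the distance between the runs by at most $1+L\mu_j$. With $J=\max\{T-k,0\}$, we obtain

$$\|\nabla F(x_T)-\nabla F(y_J)\|_2\le2LGb\,e^{2N}\le4GNe^{-2N}\le4GN/T^2.\tag{4}$$

**Descent.** Since $\mu_j\le1/L$, smoothness gives

$$\mathbb EF(y_{j+1})\le\mathbb EF(y_j)-\tfrac12\mu_j\mathbb E\|\nabla F(y_j)\|^2+\tfrac12L\sigma^2\mu_j^2.$$

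Summing and using $\sum_j\mu_j^2\le\gamma'^2/\theta$,

$$\sum_{j=0}^{T-1}\mu_j\mathbb E\|\nabla F(y_j)\|^2\le2\Delta+L\sigma^2\gamma'^2/\theta.\tag{5}$$

For $k\le T$ we have $\mathbb P(k)=\theta\mu_{T-k}/\gamma'$, while $\mathbb P(k>T)=q^T\le T^{-4}$. Averaging over $k$ gives

$$\mathbb E\|\nabla F(y_J)\|^2\le\frac{2L\Delta}N+\frac{8\sigma^2N^2}T+\frac{2L\Delta}{T^4}.$$

Together with (4), this yields

$$\bar r_T(\bar\gamma)\le\frac{4L\Delta}N+\frac{16\sigma^2N^2}T+\frac{4L\Delta+32G^2N^2}{T^4},$$

which implies the theorem. ∎

**Proof of Remark 1.** Take $N=T^{1/3}$. Then $Q:=\sum_{j\ge0}\mu_j^2\le16/L^2$, and $LB\mu_j\le1$ for large $T$. With $\delta_j=\mathbb EF(y_j)-\inf F$, the descent inequality becomes

$$\tfrac12\mu_j\mathbb E\|\nabla F(y_j)\|^2\le(1+LA\mu_j^2)\delta_j-\delta_{j+1}+\tfrac12LC\mu_j^2.$$

Divide by $\prod_{i=0}^j(1+LA\mu_i^2)$ and sum. The right side of (5) is replaced by $(2\Delta+LCQ)e^{LAQ}$, which is bounded in $T$. The coupling holds with $G^2=2(A+BL)\Delta+C$, and the rest of the proof is unchanged. ∎

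### A.3 Building blocks for the lower bounds

A *block* is a problem with $L=2$, started at the origin. Thus $\gamma\in(0,1]$, $\alpha_t\le1$ and $S\le T$. The *cost* of a block is its initial gap, and the block *covers* $\gamma$ if $r_T(\gamma)\ge1/2$. A sum of blocks in disjoint variables is again a block. Its cost is the sum of their costs, and it covers the union of the sets they cover.

**Rescaling.** Suppose a block $H$ has cost at most $\mathcal C$, has additive noise of variance $\nu^2$, and covers $(0,1]$. Put

$$F(x)=\frac{2\epsilon}LH\Big(\frac{Lx}{2\sqrt\epsilon}\Big),$$

and multiply the noise by $\sqrt\epsilon$. Then $F$ is $L$-smooth, and Assumption 3 holds. The rate $\gamma$ on $F$ corresponds to the rate $L\gamma/2$ on $H$, with gradients scaled by $\sqrt\epsilon$. Hence $r_T\ge\epsilon/2$ on all of $(0,2/L]$, and Assumptions 1 and 2 hold provided that

$$2\epsilon\,\mathcal C\le L\Delta,\qquad\epsilon\nu^2\le\sigma^2.\tag{6}$$

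**Ramps.** Let $\Phi_\ell(w)=\int_0^w\min\{1,(\ell+1-v)_+\}\,dv$. Gradient descent on $-\Phi_\ell$ has $w_t=s_t$ as long as $s_t\le\ell$. This *ramp of length $\ell$* covers $\{\gamma:S\le\ell\}$ at cost at most $\ell+1$.

Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. In A.3–A.5, all constants in $O(\cdot)$ are absolute.

**Lemma 1 (Timing a saddle).** *Let $K\ge4T$ be an integer and let $\Gamma\subset(0,1]$. To each $\beta\in\Gamma$ assign a positive integer $u_\beta\le S(\beta)-60\ln K$, using at most $U$ distinct values. Suppose that, whenever $\gamma,\beta\in\Gamma$ and $q:=\min\{\gamma/\beta,\beta/\gamma\}\le1-1/T$,*

$$\operatorname{dist}(q^jp,P_\beta)>4T/K\quad\text{for some }p\in P_\beta\cap[0,u_\beta]\text{ and some integer }j\ge0.\tag{7}$$

*Then a noiseless block of cost $O(\ln(2U))$ covers $\Gamma$.*

Since $|P_\beta|=T+1$, condition (7) holds in particular if the points $q^jp$ include $T+2$ points at mutual distances greater than $8T/K$.

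*Proof.* **Step 1: identifying the learning rate.** For $0\le i\le KT$, define

$$\phi_i(X)=\psi(i-KX),\qquad\bar Y_i(\gamma)=\sum_{t<T}\alpha_t\phi_i(s_t).$$

We claim that, for $\gamma,\beta\in\Gamma$ with $S(\gamma)\ge u_\beta$,

$$\max_{i\le Ku_\beta}|\bar Y_i(\gamma)-\bar Y_i(\beta)|\le4/K\quad\Longrightarrow\quad|S(\gamma)-S(\beta)|\le1.\tag{8}$$

For $v\le S(\gamma)$, let $\lceil v\rceil_\gamma=\sum_{t<T}\alpha_t\mathbf 1\{s_t<v\}$. This is the least point of $P_\gamma$ that is at least $v$. By the definition of $\phi_i$,

$$\lceil(i-1)/K\rceil_\gamma\le\bar Y_i(\gamma)\le\lceil i/K\rceil_\gamma.$$

Assume the premise of (8). For $p\in P_\beta\cap[0,u_\beta]$ and $i=\lfloor Kp\rfloor$,

$$p-2/K\le\lceil(i-1)/K\rceil_\gamma\le\bar Y_i(\beta)+4/K\le p+4/K.$$

So $p$ is within $4/K$ of $P_\gamma$. In the same way, each point of $P_\gamma\cap[0,u_\beta]$ is within $4/K$ of $P_\beta$. Either $P_\gamma=qP_\beta$ or $P_\beta=qP_\gamma$, and in both cases

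$$\operatorname{dist}(qp,P_\beta)\le4/K\qquad\text{for all }p\in P_\beta\cap[0,u_\beta].$$

Suppose that $|S(\gamma)-S(\beta)|>1$, so that $1-q>1/T$. A point of $P_\beta$ nearest to $qp$ is then at most $qu_\beta+4/K\le u_\beta$. We may therefore iterate the last display, which gives

$$\operatorname{dist}(q^jp,P_\beta)\le\frac4{K(1-q)}\le\frac{4T}K\qquad\text{for all }j\ge0.$$

This contradicts (7), and (8) follows.

**Step 2: the function.** For $\beta\in\Gamma$, define

$$W_\beta=\prod_{t<T:\ s_t(\beta)\ge u_\beta}(1+\alpha_t(\beta))$$

and the open box

$$\mathcal B_\beta=\big\{(X,Y):\ u_\beta+1<X<u_\beta+6,\ \ |Y_i-\bar Y_i(\beta)|<2/K\text{ for all }i\le Ku_\beta\big\}.$$

Since $1+\alpha\ge2^\alpha$ on $[0,1]$, we have $W_\beta\ge2^{S(\beta)-u_\beta-1}\ge K^{41}/2$. The function

$$h^\circ=\sup_{\beta\in\Gamma}\frac{e^6}{W_\beta}\mathbf 1_{\mathcal B_\beta}$$

is lower semicontinuous and at most $K^{-40}$. Convolve it, in each coordinate, with a fixed smooth probability density rescaled to have support in $[-1/K,1/K]$. Call the result $h$. Its partial derivatives of order $k\le2$ are $O(K^{k-40})$.

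Fix a smooth function $\kappa$ with $\kappa(v)=v$ on $[-1,1]$, $|\kappa|\le2$, $0\le\kappa'\le1$, and $\kappa''$ bounded. Put $Z=3+2\log_2(8e^9U)$, and define $\Psi$ by

$$\Psi(0)=0,\qquad\Psi'(z)=\big(\min\{z,1,Z+1-z\}\big)_+.$$

With $\eta=K^{-2}$ and $\zeta=K^{-12}$, define on $\mathbb R\times\mathbb R^{KT+1}\times\mathbb R$

$$H(x,y,z)=-\eta\kappa(x)-\zeta\sum_i\phi_i(x/\eta)\kappa(y_i)-h(x/\eta,y/\zeta)\kappa(z)-\Psi(z).$$

The dimension is $O(K^2)$. The first term has Hessian $O(K^{-2})$. Each summand of the second has Hessian $O(K^{-6})$, for a total of $O(K^{-4})$. The Hessian of the third has entries $O(K^{-14})$, hence norm $O(K^{-12})$. Since $\Psi'$ is $1$-Lipschitz, $H$ is $2$-smooth. Its cost is at most $Z+2=O(\ln(2U))$.

**Step 3: the coordinates $x$ and $y$.** Run gradient descent with $\gamma\in\Gamma$, and put $X_t=x_t/\eta$ and $Y_t=y_t/\zeta$. While $|x_t|\le1$ and $\|y_t\|_\infty\le1$,

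$$X_{t+1}=X_t+\alpha_t\big(1+O(K^{-5})\big),\qquad Y_{t+1,i}=Y_{t,i}+\alpha_t\big(\phi_i(X_t)+O(K^{-15})\big).$$

Since $S\le K$ and $\phi_i$ is $O(K)$-Lipschitz, summation gives

$$|X_t-s_t|=O(K^{-4}),\qquad\Big|Y_{t,i}-\sum_{j<t}\alpha_j\phi_i(s_j)\Big|=O(K^{-2}).\tag{9}$$

These estimates keep $|x_t|$ and $\|y_t\|_\infty$ below $1$, so by induction they hold for the whole run. Both errors are less than $1/K$. Once $s_t\ge i/K$, the sum in (9) equals $\bar Y_i(\gamma)$.

**Step 4: the push on $z$.** Put $h_t=h(X_t,Y_t)$. We show that

$$1\le\sum_{t<T}\alpha_th_t\Pi_t\le8e^9U.\tag{10}$$

If $s_t\in[u_\gamma+2,u_\gamma+5]$, then by (9) the cube of radius $1/K$ about $(X_t,Y_t)$ lies in $\mathcal B_\gamma$. Hence $h_t\ge e^6/W_\gamma$. For these $t$ we also have $\Pi_t\ge e^{-6}W_\gamma$, and their stepsizes sum to at least $2$. This proves the lower bound.

If $h_t>0$, the cube meets some $\mathcal B_\beta$. For every such $\beta$, (9) gives $s_t\in(u_\beta,u_\beta+7)$ and the premise of (8). Therefore

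$$\sum_j|\alpha_j(\gamma)-\alpha_j(\beta)|=|S(\gamma)-S(\beta)|\le1.$$

It follows that $\Pi_t(\gamma)\le e\,\Pi_t(\beta)$ and $s_t(\beta)>u_\beta-1$. The latter gives $\Pi_t(\beta)\le e^2W_\beta$. Thus $h_t\Pi_t\le e^9$. The steps that start in one of the $U$ intervals $(u_\beta,u_\beta+7)$ have total size at most $8U$. This proves (10).

**Step 5: the escape.** The last coordinate satisfies

$$z_{t+1}=z_t+\alpha_t\big(\Psi'(z_t)+h_t\kappa'(z_t)\big),$$

so $0\le z_{t+1}-z_t\le2\alpha_t$. Define $\hat z_0=0$ and $\hat z_{t+1}=(1+\alpha_t)\hat z_t+\alpha_th_t$. Then $\hat z_T$ is the sum in (10).

The sequences $z$ and $\hat z$ agree up to and including the first index $\tau$ with $z_\tau\ge1$. By (10), $\tau\le T$ and

$$2^{S-s_\tau}\le\prod_{\tau\le j<T}(1+\alpha_j)\le\hat z_T/\hat z_\tau\le8e^9U.$$

Hence $1\le z_T\le3+2(S-s_\tau)\le Z$. At the last iterate, $-\partial_zH\ge\Psi'(z_T)=1$. ∎

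The next block uses noise to hold the run on a slope unless the schedule takes many small steps.

**Lemma 2 (A trap created by noise).** *There is an absolute constant $c_0>0$ with the following property. For every $\nu>0$ and integer $M\ge1$, there is a block of cost $O(M)$ whose noise is additive and uniform on $2T^2$ vectors of norm $\nu$. If this block does not cover $\gamma$, then there are times*

$$\tau_1\ge7,\qquad\tau_{k+1}\ge\tau_k+7\quad(k<M),\qquad\tau_M\le S(\gamma),$$

*such that each window $[\tau_k-2,\tau_k]$ contains at least $c_0\nu^2$ points of $P_\gamma$ at mutual distances at least $1/(2T)$.*

*Proof.* For $(w,v)\in\mathbb R\times\mathbb R^{T^2}$, put

$$H(w,v)=-\Phi_{8\pi M}(w)+\tfrac18\|v\|^2+8\sin(w/4)\chi(v),\qquad\chi(v)=\psi(\|v\|/\rho-1).$$

The gradient and Hessian of $\chi$ have norms $O(1/\rho)$ and $O(1/\rho^2)$. Also $|\partial_w^2H|\le3/2$ almost everywhere. Choose an absolute constant $\rho\ge8$ so large that $H$ is $2$-smooth and

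$$\nabla_vH=\lambda(w,v)\,v\qquad\text{with }\tfrac18\le\lambda\le\tfrac12.$$

The cost is at most $8\pi M+9$. Moreover, $\|\nabla H\|\ge1$ whenever $w\le8\pi M$. Indeed, either $\|v\|\ge\rho$ and $\|\nabla_vH\|\ge1$, or $\chi(v)=0$ and $\partial_wH=-1$.

Let the noise be $(0,\pm\nu e_i)$, with a uniform sign and a uniform index $i\le T^2$. With probability greater than $1/2$, the $T$ sampled indices are distinct. If $\gamma$ is not covered, there is therefore an outcome with distinct indices and $w_T>8\pi M$. Fix such an outcome. We have

$$w_{t+1}-w_t=\alpha_t\big(\Phi_{8\pi M}'(w_t)-2\cos(w_t/4)\chi(v_t)\big),\qquad|w_{t+1}-w_t|\le3\alpha_t.$$

For $1\le k\le M$, let $t_k$ be the first $t$ with $w_{t+1}>8\pi k$, and put $\tau_k=s_{t_k}$. Then $w_{t_k}\in(8\pi k-3,8\pi k]$. Since $8\pi-3>21$, the times $\tau_k$ have the stated spacing. At step $t_k$, the coordinate $w$ increases although $\cos(w_{t_k}/4)>1/2$. This forces $\chi(v_{t_k})<1$, so $\|v_{t_k}\|<2\rho$.

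Let $J=\{j<t_k:s_j\ge\tau_k-2\}$, so that $1\le\sum_{j\in J}\alpha_j\le2$. Write $\lambda_i=\lambda(w_i,v_i)$. The noise vectors are orthogonal, and $1-\alpha\lambda_i\ge2^{-\alpha}$ for $\alpha\in[0,1]$. Hence

$$4\rho^2>\|v_{t_k}\|^2=\nu^2\sum_{j<t_k}\alpha_j^2\prod_{j<i<t_k}(1-\alpha_i\lambda_i)^2\ge\frac{\nu^2}{16}\sum_{j\in J}\alpha_j^2.$$

Discard the indices $j\in J$ with $\alpha_j<1/(2T)$. The remaining stepsizes sum to at least $1/2$. By Cauchy–Schwarz, there are at least $\nu^2/(256\rho^2)$ of them. Their starting times $s_j$ are the required points. ∎

### A.4 The logarithmic lower bound: proof of Theorem 2

Put $K=\lceil5T^3/a_0\rceil$ and $\ell=1+60\ln K$. A ramp covers $\{S\le\ell\}$. Split the remaining rates into $O(\ln T)$ classes $\{2^i\ell<S\le2^{i+1}\ell\}$, and set $u_\beta=1$ throughout.

Within a class, $q\ge1/2$. Take $p=s_1(\beta)=\beta a_0$, which lies in $[a_0/T,1]$ because $\beta\ge S(\beta)/T\ge1/T$. The set $P_\beta$ has no point in $(0,p)$. So for $1/2\le q\le1-1/T$,

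$$\operatorname{dist}(qp,P_\beta)=(1-q)p\ge a_0/T^2>4T/K.$$

By Lemma 1, each class is covered at cost $O(1)$. The total cost is $O(\ln(T/a_0))$, and rescaling as in (6) completes the proof. ∎

### A.5 Optimality over all schedules: proof of Theorem 4

It suffices to prove a lower bound for each term of $R_T$ separately.

**The first term.** A ramp covers $\{S\le\sqrt T\}$. For each $S_0=2^i\sqrt T\le T$ with $i\ge0$, put

$$K=\lfloor e^{S_0/100}\rfloor,\qquad\delta=\frac{S_0}{200T},\qquad u_\beta=2.$$

Split $\{S_0<S\le2S_0\}$ into $\lceil1/\delta\rceil$ intervals, in each of which all ratios satisfy $q\ge e^{-\delta}$. The conditions $K\ge4T$ and $u_\beta\le S(\beta)-60\ln K$ hold.

Since the steps are at most $1$, there is a point $p\in P_\beta\cap[1,2]$. If $e^{-\delta}\le q\le1-1/T$, the $T+2$ points $p,qp,\dots,q^{T+1}p$ have mutual distances at least

$$q^T(1-q)\ge e^{-S_0/200}/T>8T/K.$$

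Lemma 1 covers each interval at cost $O(1)$. The total cost is $O(\sqrt T+\sum_{S_0}T/S_0)=O(\sqrt T)$. Rescaling gives $V_T(a)\ge cL\Delta/\sqrt T$.

**The second term.** For a value $\nu>0$ to be chosen below, put

$$m=\Big\lceil\sqrt{120T/c_0}\,/\nu\Big\rceil,$$

and suppose that $m\ge\ln^3T$. We cover $(0,1]$ at cost $O(m)$.

Start with the block of Lemma 2 for $M=4m$. For each $\beta$ that it does not cover, we find positive integers $u_\beta$ and $\Lambda\le1+\ln T$, and a set $E$ whose points are at least $1/(2T)$ apart, such that

$$E\subset P_\beta\cap[e^{-\Lambda}u_\beta,u_\beta],\qquad|E|\ge c_0m\nu^2,\qquad S(\beta)-u_\beta\ge6m\Lambda.\tag{11}$$

Write $S=S(\beta)$, and note that $S\ge28m$.

- If $\tau_{2m}\ge S/2$, take $E$ from windows $2m+1,\dots,3m$, and set $u_\beta=\lceil\tau_{3m}\rceil$ and $\Lambda=1$. These windows lie in $[S/2,u_\beta]$, and $S-u_\beta\ge7m-1$.
- If $\tau_{2m}<S/2$, take $E$ from windows $m+1,\dots,2m$, which lie in $[7m,S/2]$. Set $u_\beta=\lceil S/2\rceil$ and $\Lambda=\lceil\ln(S/(7m))\rceil$. Since $\lceil\ln y\rceil\le y/2$ for $y\ge4$, we have $S-u_\beta\ge S/2-1\ge7m\Lambda-1$.

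In both cases (11) holds.

Group the uncovered rates by the value of $\Lambda$ and by the dyadic interval containing $S$. There are $O(\ln^2T)$ classes. For each class, put $K=\lfloor e^{m\Lambda/10}\rfloor$. Then $K\ge4T$, and $u_\beta\le S(\beta)-60\ln K$ by (11).

To check (7), let $1/2\le q\le1-1/T$. Some power $\bar q$ of $q$ lies in $[e^{-3\Lambda},e^{-2\Lambda}]$. Consider the sets

$$\bar q^{\,i}E,\qquad0\le i<I:=\lceil m/60\rceil.$$

Points within the $i$th set are at least $\bar q^{\,i}/(2T)$ apart. The distance from that set to any later one is at least $\bar q^{\,i}u_\beta(e^{-\Lambda}-\bar q)\ge\bar q^{\,i+1}$. The union therefore has at least $c_0m^2\nu^2/60\ge T+2$ points, at mutual distances at least

$$\frac{\bar q^{\,I-1}}{2T}\ge\frac{e^{-m\Lambda/20}}{2T}>\frac{8T}K.$$

The last inequality uses $m\ge\ln^3T$. By Lemma 1 with $U\le T$, each class is covered at cost $O(\ln T)$. The total cost is $O(m+\ln^3T)=O(m)$.

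Finally, for $\sigma>0$, take $\epsilon=c_1(L\Delta\sigma)^{2/3}T^{-1/3}$ and $\nu=\sigma/\sqrt\epsilon$, where $c_1$ is a small absolute constant. Then

$$\frac{\sqrt T}\nu=\sqrt{c_1}\Big(\frac{L\Delta T}{\sigma^2}\Big)^{1/3}\ge\sqrt{c_1}\,\ln^{10/3}T.$$

So $m\ge\ln^3T$ for $T\ge T_0$, and $\epsilon m=O(c_1^{3/2}L\Delta)$. Condition (6) holds when $c_1$ is small enough, and hence $V_T(a)\ge\epsilon/2$.

The only noise is additive and uniform on a finite set, so the problem is a finite sum of the stated form. The matching upper bound is Corollary 2. ∎

### A.6 General oracles: proof of Theorem 5

The upper bound is Theorem 1 for the constant schedule. For the lower bound, fix any schedule. The substitution $F\mapsto LF(\cdot/L)$ preserves gradient norms and the product $L\Delta$, so we may assume $L=1$. Then $\alpha_t\le2$. Put

$$\ell=\tfrac12\ln T+2,\qquad b^2=\frac\Delta{\ell+3},\qquad\eta^2=\frac{b^2}{2T+1}.$$

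Let $\Psi$ be even, with $\Psi(0)=0$ and $\Psi'(z)=\min\{z,(2b-z)_+\}$ for $z\ge0$. Start at the origin of $\mathbb R^4$, and take

$$F(w,v,y,z)=-b^2\Phi_\ell(w/b)-\eta^2\Phi_{2T}(v/\eta)-\Psi(z).$$

This function is $1$-smooth, and its gap is at most $b^2(\ell+3)=\Delta$. The coordinates $w$ and $v$ receive no noise. Thus $v_t=\eta s_t$, and $r_T(\gamma)\ge b^2$ whenever $S\le\ell$.

**The oracle.** At the origin, add $\pm\sigma$ with equal probability to the $y$ component of the gradient. Add no noise to that component anywhere else. For $t\ge1$ we then have $|y_t|=\sigma\gamma a_0$, so the pair $(|y_t|,v_t)$ determines $(\gamma,t)$.

Consider a point with $z=0$ that encodes in this way some $(\gamma,t)$ with $1\le t<T$. There, add $\pm b/(\alpha_t\Pi_t)$ to the $z$ component, each with probability $p_t/2$, where

$$p_t=\min\{1,(\sigma\alpha_t\Pi_t/b)^2\}.$$

In all other cases, add no noise. This measurable oracle satisfies Assumption 2.

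**The last iterate.** A jump at step $t$ gives $|z_{t+1}|=b/\Pi_t$. Each later step multiplies $z$ by $1+\alpha_j$. Hence $|z_T|=b$ and $\|\nabla F(x_T)\|\ge b$.

Suppose that $S>\ell$. We claim that $\sum_{t\ge1}\alpha_t^2\Pi_t^2\ge1/4$. This is immediate if $\sum_{t\ge1}\alpha_t^2\ge1$. Otherwise, the inequality $\ln(1+\alpha)\ge\alpha-\alpha^2/2$ gives $\Pi_0\ge e^{S-5/2}\ge\sqrt{T/e}$. Since $\sum_{t\ge1}\alpha_t\Pi_t=\Pi_0-1$, Cauchy–Schwarz yields

$$\sum_{t\ge1}\alpha_t^2\Pi_t^2\ge\frac{(\sqrt{T/e}-1)^2}T\ge\frac14.$$

The probability of no jump is therefore $\prod_t(1-p_t)\le e^{-\sigma^2/(4b^2)}$. For every $\gamma\in(0,2]$, we conclude that

$$r_T(\gamma)\ge b^2\big(1-e^{-\sigma^2/(4b^2)}\big)=(2-o(1))\frac\Delta{\ln T},$$

uniformly over schedules. ∎
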